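# Spectral Fluctuations Beyond Independent Sampling: A Gaussian CLT for Nonlinear Time Series, with an Application to Sphericity Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a central limit theorem for linear spectral statistics of high dimensional sample covariance matrices whose observations are dependent both across coordinates and over time. The series may be nonlinear and nonstationary. We assume moment bounds for bilinear forms and approximability by a sequence with finite range of dependence. The mean and covariance are explicit traces of two operators, built from the autocovariances and from the fourth cumulants. For independent observations on the classical variance scale, the result yields the GHOST theorem of Yin and Zhou, with a corrected covariance kernel, and removes its kernel stability and spectral confinement assumptions. For dependent white noise, it identifies a shift in John's statistic that is missed by corrections based on the law of one observation.

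## 1. Introduction

Many procedures for high dimensional covariance inference are calibrated by a central limit theorem for linear spectral statistics (LSS). The basic result, for independent component models, is due to Bai and Silverstein (2004); see also Lytova and Pastur (2009) and Najim and Yao (2016). Dependence between coordinates was treated for particular families by Guédon et al. (2013) and Hu et al. (2019), among others. Yin and Zhou (2026), cited below as YZ, proposed a general formulation, called GHOST, in terms of quadratic forms. Their Theorem 3.2 concerns i.i.d. observations and analytic test functions. It assumes a stability property of the fourth cumulant kernel, Rosenthal type moment bounds, and spectral confinement.

Less is known when the observations form a time series. First order limits are available in considerable generality (Banna, Merlevède and Peligrad, 2015). The fluctuation theorems known to us require a linear model with independent entries. They cover separable models (Bai, Li and Pan, 2019; Li, Yin and Zheng, 2021; Ren et al., 2026) and sums of separable components with commuting coefficients (Hazarika and Paul, 2026). This leaves out nonlinear autoregressions and volatility models. The obstacle is that an observation is no longer independent of the matrix formed from the other observations.

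Our first contribution is a CLT, with an error bound, that requires neither independence nor identical distribution. No linear representation is assumed, and the autocovariance matrices need not commute.

Our second contribution concerns the other GHOST assumptions. We compute a term that is quadratic in the fourth cumulants, which makes kernel stability unnecessary. Spectral confinement in probability becomes a conclusion, and finitely many derivatives of the test function suffice.

Our third contribution is statistical. For dependent white noise, the Marčenko–Pastur centering remains valid, but the mean and covariance involve different contractions of a long run cumulant tensor. We give a simple series for which the corrected John's statistic of YZ converges to $N(2,1)$ under the null, and we supply the missing correction.

Two neighboring theories should be mentioned. Erdős and Lee (2026) obtain mesoscopic CLTs for correlated Hermitian matrices by a multivariate cumulant expansion. Their variance, like the Gaussian part of ours, is governed by a two-body stability operator. We impose no condition on individual cumulants of the entries. Fan et al. (2026) and Ma and Misiakiewicz (2026) prove local laws from concentration of quadratic forms, for independent columns. Our theorem does not contain the separable results above, which permit temporal correlations without decay.

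Section 2 gives the assumptions and Section 3 the main theorem. Section 4 treats white noise, and Section 5 sphericity testing. The proofs are in the Supplementary Material that follows.

## 2. General model and assumptions

### 2.1. Model description

For each $n\ge3$, let $r_1,\dots,r_n$ be random vectors in $\mathbb R^p$. Put
$$x_t=r_t/\sqrt n,\qquad X=(x_1,\dots,x_n)=(x_{it}),\qquad S_n=XX^\top,\qquad \Sigma_{st}=\mathrm E\,x_sx_t^\top .$$
The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$. Linear maps between matrix spaces carry the norm induced by $\|\cdot\|$, and $\operatorname{Tr}$ is the trace of such a map. A sequence is *$\ell$-dependent* if subfamilies indexed by sets at distance greater than $\ell$ are independent.

### 2.2. The conditions

The parameters $K_n\ge1$, $\Delta_n\in[n^{-1},1]$ and $\ell=\ell_n\in\{0,1,\dots\}$ may depend on $n$. The constants $C_q$, indexed by integers $q\ge2$, do not.

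**Condition 2.1 (covariance setting).** $\mathrm Er_t=0$, $\|\mathrm Er_tr_t^\top\|\le K_n$ and $p\le K_nn$.

**Condition 2.2 (weak serial dependence).** There is an $\ell$-dependent sequence $(\check r_t)$ on the same probability space with $\mathrm E\|r_t-\check r_t\|^q\le C_qn^{-10q}$ for all $t$ and $q$.

**Condition 2.3 (bilinear form moments).** For $|s-t|\le\ell$, real $A$ with $\|A\|\le1$, and all $q$,
$$\mathrm E\big|r_s^\top Ar_t-\mathrm Er_s^\top Ar_t\big|^q\le C_qK_n^q\,\Delta_n^{q-2}n^{q-1}.$$

Set
$$\Lambda_n=K_n(1+\ell_n\log n).$$

Condition 2.2 is a form of the approximability used in nonlinear time series analysis (Wu, 2005; Hörmann and Kokoszka, 2010). Independent observations have $\ell=0$ and $\Lambda_n=K_n$. In that case Condition 2.3, with $K_n=O(1)$, follows from Condition 2.5 of YZ on the *classical scale*
$$\sup_{\|A\|\le1}\operatorname{Var}(r_1^\top Ar_1)=O(n).\tag{2.1}$$

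### 2.3. Verification in three regimes

Assume here that $p=O(n)$ and that the observations are centered.

**Nonlinear filters.** Let $r_t=g_t(\epsilon_t,\epsilon_{t-1},\dots)$. The innovations are independent vectors of dimension $O(n)$ that satisfy a Poincaré inequality with a common constant. Suppose
$$\|g_t(e)-g_t(e')\|\le\sum_{j\ge0}\alpha_j\|e_j-e_j'\|,\qquad \alpha_j\le Ce^{-cj}.$$
This covers contractive recursions such as $r_t=\tanh(A_tr_{t-1})+\epsilon_t$ with $\sup_t\|A_t\|<1$.

The Poincaré inequality tensorizes and implies $\|F-\mathrm EF\|_{L^q}\le C_q\|\nabla F\|_{L^q}$. The gradient of $r_s^\top Ar_t$ in the innovations has norm at most $C(\|r_s\|+\|r_t\|)$. Hence Conditions 2.1 and 2.3 hold with $K_n=O(1)$ and $\Delta_n=n^{-1/2}$. The approximation $\check r_t=\mathrm E(r_t\mid\epsilon_t,\dots,\epsilon_{t-\ell})$ has $L^q$ error at most $C_q\sqrt n\sum_{j>\ell}\alpha_j$, so $\ell=O(\log n)$. If only $\alpha_j\le C(1+j)^{-\beta}$ with $\beta>1$, one may take $\ell=\lceil n^{11/(\beta-1)}\rceil$.

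**Linear filters of general vectors.** Let $r_t=\sum_{j\ge0}A_{t,j}\epsilon_{t-j}$ with $\|A_{t,j}\|\le Ce^{-cj}$. Let the innovations be independent and satisfy the conditions with $K_n=O(1)$ and $\Delta_n\le n^{-c}$. By Lemma A.2 and Minkowski's inequality, $(r_t)$ satisfies them with $\Delta_n^{1/8}$ in place of $\Delta_n$ and $\ell=O(\log n)$.

**Panels of nonlinear series.** Suppose the rows of $(r_{it})$ are independent, each is $\ell$-dependent, and the entries have uniformly bounded moments of each order. Burkholder's inequality over the rows gives $K_n=O(1)$ and $\Delta_n=n^{-1/2}$.

### 2.4. A boundary example

Some restriction on the growth of $K_n$ is needed even for independent data. Let $p=n$ and $r_t=(1\pm\chi_t)^{1/2}g_t$. Here the $g_t$ are standard Gaussian, the $\chi_t\log n$ are centered Bernoulli variables with parameter $n^{-2/3}$, and all are independent. The conditions hold with $K_n=n^{1/6}$ and $\Delta_n=1/\log n$.

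The two signs give the same moments up to order four. However,
$$\mathrm E\operatorname{tr}S_n^3=n^{-2}\{\mathrm E\|r_1\|^6+3(n-1)\mathrm E\|r_1\|^4+(n-1)(n-2)p\},$$
so the two means differ by $(2+o(1))n^{1/3}/\log^3n$. The Gaussian Poincaré inequality given $(\chi_t)$, together with the Efron–Stein inequality for the conditional mean, gives
$$\operatorname{Var}\operatorname{tr}S_n^3\le C(1+n\mathrm E\chi_1^2)\le Cn^{1/3}.$$
Thus no centering determined by four moments can serve both models.

## 3. Main results under the general framework

### 3.1. Deterministic equivalent

Define $\mathcal S[c]=\mathrm E\,XcX^\top$ for $n\times n$ matrices $c$, and $\mathcal S^*[P]=\mathrm E\,X^\top PX$ for $p\times p$ matrices $P$. For $z=\zeta^2$ with $\Im\zeta>0$, consider
$$\Pi(z)=(\mathcal S[b(z)]-z)^{-1},\qquad b(z)=(I+\mathcal S^*[\Pi(z)])^{-1}.\tag{3.1}$$
With $\mathbf M=\operatorname{diag}(\zeta\Pi,-b/\zeta)$, this is the matrix Dyson equation
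$$-\mathbf M^{-1}=\zeta+\mathbf S[\mathbf M],\qquad \mathbf S[\mathbf A]=\mathrm E\,\mathbf H\mathbf A\mathbf H,\qquad \mathbf H=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.\tag{3.2}$$
Equation (3.2) has a unique solution with $\Im\mathbf M>0$ (Helton, Rashidi Far and Speicher, 2007). The solution is the Stieltjes transform of a compactly supported positive matrix measure of mass $I$ (Ajanki, Erdős and Krüger, 2019, Proposition 2.1). Uniqueness shows that $\mathbf M$ is symmetric and block diagonal, and that the measure is even. Therefore
$$\Pi(z)=\int\frac{\Omega_1(dx)}{x-z},\qquad b(z)=-z\int\frac{\Omega_2(dx)}{x-z}\tag{3.3}$$
for positive matrix measures of mass $I$ on $[0,\infty)$. Put $\nu_n=\operatorname{tr}\Omega_1$ and
$$L_n(f)=\operatorname{tr}f(S_n)-\int f\,d\nu_n.$$

### 3.2. LSS fluctuation theorem

Define the weighted cumulant tensor
$$\kappa_{ijkl}(z,w)=\sum_{s,t,u,v}b_{st}(z)b_{uv}(w)\operatorname{Cum}(x_{is},x_{jt},x_{ku},x_{lv}).$$
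Define three operators on $p\times p$ matrices by $\mathcal P[P]=P^\top$ and
$$\mathcal K(z,w)[P]=\Pi(z)\,\mathcal S\big[b(z)\mathcal S^*[P]b(w)\big]\,\Pi(w),$$
$$\mathcal C(z,w)[P]=\Pi(z)\Big(\sum_{j,k}\kappa_{ijkl}(z,w)P_{jk}\Big)_{i,l}\Pi(w).$$
The series $-\log(1-\mathcal K)=\sum_{k\ge1}\mathcal K^k/k$ converges by Lemma A.1. The mean and covariance kernels are
$$\mathfrak m_n(z)=\tfrac12\operatorname{Tr}\big(\mathcal P\{-\log(1-\mathcal K)+\mathcal C+\tfrac12\mathcal C^2\}\big)(z,z),\tag{3.4}$$
$$\mathfrak v_n(z,w)=\operatorname{Tr}\{-2\log(1-\mathcal K)+\mathcal C+\tfrac12\mathcal C^2\}(z,w).\tag{3.5}$$

For real $f\in C_c^{k_0}(\mathbb R)$, let
$$d\mu_f=\frac1\pi\,\bar\partial\Big\{\psi(y)\sum_{j<k_0}f^{(j)}(x)\frac{(iy)^j}{j!}\Big\}\,dx\,dy,$$
where $\psi$ is a fixed smooth even cutoff, supported in $[-1,1]$ and equal to one near zero. The Helffer–Sjöstrand formula states that $f(x)=\int(x-z)^{-1}d\mu_f(z)$. Set
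$$\mathcal M_n(f)=\int\mathfrak m_n'\,d\mu_f,\qquad \mathcal V_n(f,g)=\iint\partial_z\partial_w\mathfrak v_n(z,w)\,d\mu_f(z)\,d\mu_g(w).$$

**Theorem 3.1.** *There is an absolute integer $k_0$ with the following property. Assume Conditions 2.1–2.3. Let $f$ be real, supported in $[-R_0,R_0]$, with $\|f\|_{C^{k_0}}\le R_0$. Then*
$$\Big|\mathrm Ee^{iL_n(f)}-\exp\{i\mathcal M_n(f)-\tfrac12\mathcal V_n(f,f)^+\}\Big|+\mathcal V_n(f,f)^-\le C\Lambda_n^{k_0}\Delta_n^{1/k_0},$$
*where $\pm$ denote positive and negative parts and $C$ depends only on $R_0$ and $(C_q)$. In particular, suppose*
$$\Lambda_n^{k_0^2}\Delta_n\to0.\tag{3.6}$$
*Along any subsequence on which $(\mathcal M_n(f_j))_j$ and $(\mathcal V_n(f_j,f_k))_{j,k}$ converge, $(L_n(f_1),\dots,L_n(f_s))$ converges in law to the Gaussian vector with these limits as its mean and covariance.*

**Corollary 3.2.** *Assume Conditions 2.1–2.3 and (3.6). Let $\mathcal I$ be a compact set, every neighborhood of which contains $\operatorname{supp}\nu_n$ for large $n$. Then every neighborhood of $\mathcal I$ contains the spectrum of $S_n$ with probability tending to one. The limit theorem holds for all $f$ of class $C^{k_0}$ near $\mathcal I$. If $f$ is analytic near $\mathcal I$, the integral $\int(\cdot)\,d\mu_f$ becomes $-\frac1{2\pi i}\oint(\cdot)f(z)\,dz$ around $\mathcal I$.*

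**Remark 3.1.** For independent data with $K_n=O(1)$, (3.6) says only that $\Delta_n\to0$, at any rate. It also holds for the geometrically decaying filters of Section 2.3, for panels with $\ell=O(\log n)$, and for polynomial decay with $\beta>22k_0^2+1$. The integer $k_0$ is large and has not been optimized.

## 4. A white noise realization of the framework

### 4.1. Explicit form of the corrections

Suppose $\mathrm Er_sr_t^\top=\mathbb 1_{s=t}\Sigma$. Let $c_n=p/n$, let $H_n$ be the spectral distribution of $\Sigma$, and let $\underline m$ be the companion Stieltjes transform of the Marčenko–Pastur law $F^{c_n,H_n}$. Then (3.1) is solved by
$$b=-z\underline mI,\qquad \Pi=-z^{-1}(I+\underline m\Sigma)^{-1},$$
so $\nu_n=pF^{c_n,H_n}$. Define
$$T(z)=\underline m(I+\underline m\Sigma)^{-1},\qquad \bar\kappa_{ijkl}=\frac1n\sum_{s,u}\operatorname{Cum}(r_{is},r_{js},r_{ku},r_{lu}).$$

From now on, a tilde denotes evaluation at $w$, and repeated coordinate indices are summed. The operator $\mathcal K$ has rank at most one, with eigenvalue $a(z,w)=n^{-1}\operatorname{tr}(\Sigma T\Sigma\tilde T)$ and a symmetric eigenvector. Hence
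$$\mathfrak v_n=-2\log(1-a(z,w))+\frac{\bar\kappa_{ijkl}T_{ij}\tilde T_{kl}}n+\frac{\bar\kappa_{ijkl}\bar\kappa_{i'j'k'l'}T_{ii'}T_{jj'}\tilde T_{kk'}\tilde T_{ll'}}{2n^2},\tag{4.1}$$
$$2\mathfrak m_n=-\log(1-a(z,z))+\frac{\bar\kappa_{ijkl}T_{jk}T_{li}}n+\frac{\bar\kappa_{ijkl}\bar\kappa_{i'j'k'l'}T_{ji'}T_{kj'}T_{lk'}T_{il'}}{2n^2}.\tag{4.2}$$
The logarithms give the Bai–Silverstein mean and covariance. For independent data, $\bar\kappa$ is fully symmetric, and the two linear contractions define the same kernel. Under serial dependence they differ in general.

### 4.2. Independent observations

For i.i.d. data, the kernel of YZ is $\Gamma_n(A,B)=\bar\kappa_{ijkl}A_{ij}B_{kl}$. Their Condition 2.4 implies, for uniformly bounded random matrices $A$ and $B$,
$$\mathrm E|\Gamma_n(A,B)|=o\Big(p^{3/2}\sup_{\|u\|=\|v\|=1}\mathrm E|u^\top Av|\Big).\tag{4.3}$$

**Proposition 4.1.** *Let the observations be i.i.d. and centered, with $\|\Sigma\|=O(1)$ and $p/n\to c\in(0,\infty)$. Assume (2.1) and the moment Condition 2.5 of YZ. Then Corollary 3.2 applies, with kernels (4.1)–(4.2) and*
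$$\mathcal I=\big[\liminf\lambda_{\min}(\Sigma)\mathbb 1_{c<1}(1-\sqrt c)^2,\ \limsup\lambda_{\max}(\Sigma)(1+\sqrt c)^2\big].$$
*If their Conditions 2.4 and 2.6 also hold, then $\|\bar\kappa\|_F=o(n)$, and the quadratic terms vanish in the limit.*

**Remark 4.1.** Write $\mathbf H_n=I+\underline m\Sigma$, as in YZ. Since $T'=\underline m'\mathbf H_n^{-2}$, the linear term of (4.2) gives their mean correction. The linear term of (4.1) gives
$$\underline m'(z)\underline m'(w)\,n^{-1}\Gamma_n(\mathbf H_n^{-2}(z),\mathbf H_n^{-2}(w)).$$
The version of YZ cited here prints $\mathbf H_n^{-1}$ in both arguments, and these exponents need to be corrected.

We do not know whether $\|\bar\kappa\|_F=o(n)$ follows from our conditions alone. Keeping the quadratic terms makes the theorem valid in either case.

## 5. Sphericity testing under serial dependence

Suppose $\mathrm Er_sr_t^\top=\mathbb 1_{s=t}I$. John's statistic is $U_n=p\operatorname{tr}S_n^2/(\operatorname{tr}S_n)^2-1$. Its centering depends on the scalar
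$$\gamma_n^\times=\bar\kappa_{ijji}=\frac1n\sum_s\{\operatorname{Var}\|r_s\|^2-2p\}+\frac1n\sum_{s\ne u}\{\mathrm E(r_s^\top r_u)^2-p\}.$$
The first sum is the parameter of YZ. The second comes from serial dependence. Define
$$\hat\gamma_n^\times=\frac1n\sum_{|s-u|\le\ell}\big\{(r_s^\top r_u-p\mathbb 1_{s=u})^2-p(1+\mathbb 1_{s=u})\big\}.$$

**Theorem 5.1.** *In this setting, assume Conditions 2.1–2.3, (3.6) and $p/n\to c\in(0,\infty)$. Then $(\hat\gamma_n^\times-\gamma_n^\times)/p\to0$ in probability, and*
$$\frac{nU_n-p-1-\hat\gamma_n^\times/p}{(4+2\|\bar\kappa\|_F^2/p^2)^{1/2}}\xrightarrow{d}N(0,1).$$

**Example.** Let $r_{it}=\epsilon_{it}\epsilon_{i,t-1}$ with independent standard normal $\epsilon_{it}$. This is a martingale difference sequence, and each observation has i.i.d. coordinates. Here
$$\operatorname{Var}\|r_t\|^2-2p=6p,\qquad \mathrm E(r_t^\top r_{t+1})^2=3p,\qquad \|\bar\kappa\|_F^2=O(p).$$
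Thus $\gamma_n^\times/p\to10$, while the estimator of YZ, divided by $p$, tends to $6$. Their statistic, which was designed for independent data, converges to $N(2,1)$.

# Supplementary Material

## A. Proof scheme and technical lemmas

We derive a differential equation for the characteristic function, following Lytova and Pastur (2009). As in Ajanki, Erdős and Krüger (2019), we delete a window of neighboring columns. Nested neighborhoods are used as in Stein's method for local dependence (Chen and Shao, 2004).

Columns at the edge of a window still depend on the remaining matrix. We handle them by expanding around deterministic trial vectors supported near the center. Their second order contribution is then conditionally centered and drops out.

### A.1. Conventions

Until Section B.6, assume that $(r_t)$ is itself $\ell$-dependent. Fix $\eta\in(0,1]$, and let $z,w$ range over
$$\mathcal D=\{|z|\le R_0+2,\ |\Im z|\ge\eta/2\}.$$
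In Sections A and B, both $U\lesssim U'$ and $U=O(U')$ mean $|U|\le C(\Lambda_n/\eta)^kU'$ with an absolute exponent $k$. The constant $C$ may depend on $R_0$, on $(C_q)$, and on the order of an $L^q$ norm. Put
$$\delta=\Delta_n^{1/8}\ge n^{-1/8},\qquad \theta=\delta^{1/2}.$$
Since $\|\Sigma_{st}\|\le K_n/n$, and $\Sigma_{st}=0$ for $|s-t|>\ell$,
$$\|\mathcal S[c]\|\lesssim n^{-1/2}\|c\|_F,\qquad \|\mathcal S^*[P]\|\lesssim n^{-1}\|P\|_{\rm tr}.\tag{A.1}$$

### A.2. The deterministic equation

**Lemma A.1.**

(a) *The matrices $\Pi$, $b$, the principal submatrices of $b$, and their inverses have norm $O(1)$.*

(b) $\sum_{k\ge0}\|\mathcal K(z,w)^k\|\lesssim1$.

(c) *If $\Im\mathbf M_1>0$, $\|\mathbf M_1\|\lesssim1$ and $-\mathbf M_1^{-1}=\zeta+\mathbf S[\mathbf M_1]+\mathbf E$, then $\|\mathbf M_1-\mathbf M\|\lesssim\|\mathbf E\|$.*

*Proof.* We use only $\|\mathbf S\|\lesssim1$ and $\Im\zeta\gtrsim1$. In (c) we may assume $\|\mathbf E\|\le\Im\zeta/2$. Then $\|\mathbf M_1^{\pm1}\|\lesssim1$ and
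$$\Im\mathbf M_1\ge\tfrac12(\Im\zeta)\mathbf M_1\mathbf M_1^*+\mathbf M_1\mathbf S[\Im\mathbf M_1]\mathbf M_1^*.$$
In particular $\Im\mathbf M_1\gtrsim I$. Taking $\mathbf M_1=\mathbf M$ gives (a).

The positive map $\mathbf A\mapsto\mathbf M_1\mathbf S[\mathbf A]\mathbf M_1^*$ sends $\Im\mathbf M_1$ below $(1-\gamma)\Im\mathbf M_1$, with $\gamma\gtrsim1$. Its $k$th power at $I$ therefore has norm $O((1-\gamma)^k)$. The same holds with $\mathbf M_1$ and $\mathbf M_1^*$ exchanged.

Write $\mathbf S[\mathbf A]=\sum_jV_j\mathbf AV_j$ with real symmetric $V_j$, and use
$$\Big\|\sum_jU_j\mathbf AU_j'\Big\|\le\Big\|\sum_jU_jU_j^*\Big\|^{1/2}\|\mathbf A\|\,\Big\|\sum_jU_j'^*U_j'\Big\|^{1/2}.\tag{A.2}$$
It follows that $\mathcal T=\mathbf M_1\mathbf S[\,\cdot\,]\mathbf M_2$ satisfies $\sum_k\|\mathcal T^k\|\lesssim1$ for any two such approximate solutions, possibly at different spectral parameters. For exact solutions, $\mathcal K$ is the restriction of $\mathcal T^2$ to the upper block. This proves (b). The identity $\mathbf M_1-\mathbf M=\mathbf M_1(\mathbf S[\mathbf M_1-\mathbf M]+\mathbf E)\mathbf M$ proves (c). ∎

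Write $\mathsf L_{c,c'}[P]=cPc'$. For symmetric $c,c'$ and any operator $\mathcal O$, evaluating the trace on $n\times n$ matrix units gives
$$\operatorname{Tr}(\mathcal O\,\mathcal S\mathsf L_{c,c'}\mathcal S^*)=\sum_{s,t,u,v}c_{st}c'_{uv}\operatorname{tr}(\mathcal O[\Sigma_{su}]\Sigma_{vt}).\tag{A.3}$$
By Cauchy–Schwarz,
$$n\sum_{s,t,u,v}|c_{st}c'_{uv}|\,\|\Sigma_{su}\|\|\Sigma_{vt}\|\lesssim\|c\|\|c'\|.\tag{A.4}$$

### A.3. Small random variables

Call $\xi$ *small* if $\|\xi\|_{L^q}\lesssim\delta^{1-2/q}n^{-1/q}$ for every real $q\ge2$. The symbol $\mathfrak s$ denotes a nonnegative small variable that may change from line to line. The constant $n^{-1/2}$ is small. So are sums of $O(1)$ small variables and products of two small variables. We have
$$\mathrm E\mathfrak s^2\lesssim n^{-1},\qquad \mathrm E\mathfrak s^3\lesssim\delta/n,\qquad \mathrm E\mathfrak s^4\lesssim\delta^2/n,\qquad \|x_t\|\lesssim1+\mathfrak s.$$

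**Lemma A.2.** *Let $P$ be a random complex matrix with $\|P\|\lesssim1$.*

(a) *If $x_t$ is independent of $(P,x_s)$, then $x_s^\top Px_t$ is small.*

(b) *If $x_t$ is independent of $P$ and $\|P\|_F\lesssim1$, then $\|Px_t\|$ is small.*

(c) *If $P$ is independent of $(x_s,x_t)$, then $x_s^\top Px_t-\operatorname{tr}(P\Sigma_{ts})$ is small.*

*Proof.* For a real unit vector $u$ and even $q\ge8$, Condition 2.3 with $A=uu^\top$ gives
$$\mathrm E|u^\top x_t|^q\le C_q'K_n^q(n^{-q/2}+\Delta_n^{q/2-2}n^{-1})\le 2C_q'K_n^q\delta^{q-2}/n.$$
Interpolation with $q=2$ shows that $u^\top x_t$ is small. Conditioning proves (a). Minkowski's inequality in $L^{q/2}$, applied over the rows of $P$, proves (b). Part (c) follows from Condition 2.3 if $|s-t|\le\ell$, and from (a) otherwise. ∎

### A.4. Fourth order tensors

For four-tensors, write $\langle\tau,\sigma\rangle=\tau_{ijkl}\sigma_{ijkl}$ and $\tau(P,Q)=\tau_{ijkl}P_{ij}Q_{kl}$. A Hilbert seminorm $\omega$ on $p\times p$ matrices is *admissible* if
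$$\omega(P)\lesssim\min(\|P\|,\theta\|P\|_F).$$
A deterministic tensor $\tau$ is *diffuse* if, for some admissible $\omega$ and every ordering of its slots,
$$|\tau(P,Q)|\le\omega(P)\omega(Q),\qquad \|\tau\|_F\lesssim1,\qquad \|\tau(u,\cdot,\cdot,\cdot)\|_F\lesssim\theta\|u\|.\tag{A.5}$$
The first bound implies $\|\tau(u,v,\cdot,\cdot)\|_F\lesssim\theta\,\omega(uv^\top)$. Diffuseness is preserved when a deterministic matrix of norm $O(1)$ is applied to a slot. It is also preserved by averaging, since one can average the squares of the seminorms.

We use the noncommutative little Grothendieck inequality (Pisier, 1978; Haagerup, 1985). It states that for a bounded linear map $\mathcal L$ from a $C^*$-algebra to a Hilbert space, there are states $\varphi_1,\varphi_2$ such that
$$\|\mathcal LP\|^2\le\|\mathcal L\|^2\{\varphi_1(P^*P)+\varphi_2(PP^*)\}.$$
For the matrix algebra, let $\Theta^2$ be the sum of the two density matrices and their complex conjugates. Thus every Hilbert seminorm with $\omega(P)\lesssim\|P\|$ admits a real $\Theta\ge0$ with $\|\Theta\|_F=2$ and
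$$\omega(uv^\top)\lesssim\|\Theta u\|\|v\|+\|u\|\|\Theta v\|.\tag{A.6}$$
Applying this to $\omega(P)^2=n\operatorname{Var}(x_s^\top Px_s)$ gives, for real $u$,
$$\mathrm E(u^\top x_s)^4\lesssim n^{-2}\|u\|^4+n^{-1}\|u\|^2\|\Theta_su\|^2.\tag{A.7}$$

Let $\kappa^{stuv}$ be the joint cumulant tensor of $(x_s,x_t,x_u,x_v)$. It vanishes unless the four indices have diameter at most $3\ell$.

**Lemma A.3.** *Each tensor $n\kappa^{stuv}$ is diffuse. Consequently $\sum c_{st}c'_{uv}\kappa^{stuv}$ is diffuse whenever $\|c\|,\|c'\|\lesssim1$.*

*Proof.* Take
$$\omega(P)^2=n\sum_{h,h'\in\{s,t,u,v\}}\operatorname{Var}(x_h^\top Px_{h'})+2K_n^2n^{-1}\|P\|_F^2.$$
The cumulant is a covariance minus two pairings, so the first bound in (A.5) holds. Lemma A.2 gives $\omega(P)\lesssim\|P\|$. For unit vectors $e,e'$ it gives $\omega(ee'^\top)\lesssim\sqrt n\|\mathfrak s\|_{L^4}^2\lesssim\delta$. Hence $\omega(P)\lesssim\delta\|P\|_{\rm tr}$. Splitting the singular values of $P$ at $\theta\|P\|_F$ proves admissibility.

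Let $X^\circ$ be an independent copy of $X$. By (A.7) and Lemma A.2(b), $\mathrm E(x_h^\top x_h^\circ)^4\lesssim n^{-2}$. Therefore
$$\|\mathrm E\,x_s\otimes x_t\otimes x_u\otimes x_v\|_F^2=\mathrm E\prod_{h=s,t,u,v}x_h^\top x_h^\circ\lesssim n^{-2}.$$
Contracting a slot with a unit vector $e$ replaces one factor by $(e^\top x_h)\overline{(e^\top x_h^\circ)}$, whose $L^4$ norm is $O(\delta n^{-1/2})$. By Hölder's inequality, the bound becomes $\delta n^{-2}$. Each pairing has Frobenius norm $O(n^{-1})$, and $O(n^{-3/2})$ after contraction. This proves (A.5). The last assertion follows by averaging $O(n)$ terms. ∎

The tensor $\kappa=\kappa(z,w)$ is symmetric in $(i,j)$ and in $(k,l)$. Evaluation on matrix units gives
$$\begin{aligned}
\operatorname{Tr}\mathcal C&=\kappa_{ijkl}\Pi_{ij}\tilde\Pi_{kl},&\operatorname{Tr}\mathcal C^2&=\kappa_{ijkl}\kappa_{i'j'k'l'}\Pi_{ii'}\Pi_{jj'}\tilde\Pi_{kk'}\tilde\Pi_{ll'},\\
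\operatorname{Tr}\mathcal P\mathcal C&=\kappa_{ijkl}\Pi_{jk}\Pi_{li},&\operatorname{Tr}\mathcal P\mathcal C^2&=\kappa_{ijkl}\kappa_{i'j'k'l'}\Pi_{ji'}\Pi_{kj'}\Pi_{lk'}\Pi_{il'},
\end{aligned}\tag{A.8}$$
with $w=z$ in the second line. Lemmas A.1 and A.3, with (A.3)–(A.4), now give
$$|\mathfrak m_n(z)|+|\mathfrak v_n(z,w)|\lesssim1.\tag{A.9}$$

### A.5. Windows

Inverses of band matrices decay exponentially (Demko, Moss and Smith, 1984). Indeed, if $Y$ has bandwidth $\ell$ and $\|Y^{\pm1}\|\lesssim1$, then
$$Y^{-1}=\|Y\|^{-2}\sum_{k\ge0}(I-Y^*Y/\|Y\|^2)^kY^*,$$
and the $k$th term has bandwidth $(2k+1)\ell$. Apply this to $Y=b^{-1}$. There is an integer $m$, with $\ell\le m\lesssim1$, such that the truncation $\hat b_{st}=b_{st}\mathbb 1_{|s-t|\le m}$ satisfies $\|b-\hat b\|\lesssim n^{-10}$ on $\mathcal D$. If $\ell=0$, take $m=0$.

Let $W=W_t=\{s:|s-t|\le5m\}$ and $\mathcal F^t=\sigma(x_s:s\notin W_t)$. Let $X_W$ consist of the columns in $W$. For an $n\times n$ matrix, the subscript $W$ denotes the principal submatrix. Put
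$$G=(S_n-z)^{-1},\qquad D=G-\Pi,\qquad B=I-X^\top GX,$$
$$H=H_t=(S_n-X_WX_W^\top-z)^{-1},\qquad M=X_W^\top HX_W.$$
The resolvent identity gives
$$B_W=(I+M)^{-1},\qquad GX_W=HX_WB_W,\qquad H-G=HX_WB_WX_W^\top H.\tag{A.10}$$
The norms $\|G\|$, $\|H\|$, $\|B\|$, $\|GX\|$ and $\|G-H\|_{\rm tr}$ are deterministically $O(1)$.

Call the columns with $|u-t|\le2m$ the *core*. For $s,s'\in W$ with $|s-s'|\le m$, one of the following holds.

* *Far case.* Both indices are more than $3m$ from $t$. Then the core is independent of $(x_s,x_{s'},\mathcal F^t)$.
* *Near case.* Both are within $4m$ of $t$. Then the core, $x_s$ and $x_{s'}$ are jointly independent of $\mathcal F^t$.

In either case, for core indices $u,v$,
$$\mathrm E\big[(x_ux_v^\top-\Sigma_{uv})_{ij}\,x_{ks}x_{ls'}\mid\mathcal F^t\big]=(\Sigma_{us})_{ik}(\Sigma_{vs'})_{jl}+(\Sigma_{us'})_{il}(\Sigma_{vs})_{jk}+\kappa^{uvss'}_{ijkl}.\tag{A.11}$$
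In the far case both sides vanish. Sums of the right side over $|s-s'|\le m$ may therefore be extended beyond $W$.

Let $\mathrm E_t$ denote conditioning on $x_1,\dots,x_t$. The difference $\mathrm E_t-\mathrm E_{t-1}$ annihilates $\mathcal F^t$-measurable variables, because the columns after $W_t$ are independent of $x_1,\dots,x_t$. Azuma's inequality therefore gives, for deterministic $P,Q$ of norm $O(1)$,
$$\|F-\mathrm EF\|_{L^q}\lesssim\sqrt n,\qquad F=\operatorname{tr}(PG)\ \text{ or }\ F=\operatorname{tr}(PGQ\tilde G).\tag{A.12}$$

## B. Proof of Theorem 3.1

### B.1. First order expansion

Let $e_t$ be the $t$th coordinate vector, and define
$$\beta_t=\hat be_t,\qquad y_t=X\beta_t,\qquad Z_t=x_ty_t^\top-\mathrm Ex_ty_t^\top,\qquad \varepsilon_t=(I+M)\beta_t-e_t\in\mathbb C^W.$$

**Lemma B.1.** *The variables $\|\varepsilon_t\|$ and $\|B_W-b_W\|$ are small. For deterministic $P$, $\|\operatorname{tr}PD\|_{L^q}\lesssim\sqrt n\|P\|$. Moreover,*
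$$D=-\sum_t\Pi Z_tH_t+R,\qquad \mathrm E\|R\|_F^2\lesssim1.\tag{B.1}$$

*Proof.* First make the definitions with $\Pi_1=\mathrm EG$ and $b_1=(I+\mathcal S^*[\Pi_1])^{-1}$ in place of $\Pi$ and $b$. Since $\Im(\zeta\Pi_1)>0$, we have $\Im(-b_1/\zeta)>0$ and $\|b_1^{\pm1}\|\lesssim1$. Choose $m$ to serve for $b_1$ as well. Then
$$(\varepsilon_t)_s=x_s^\top Hy_t-\mathrm E\,x_s^\top\Pi_1y_t+O(n^{-10}).$$
If $|s-t|\le4m$, this is small by Lemma A.2(c) and (A.12). Otherwise the expectation vanishes, and Lemma A.2(a) applies.

By (A.10),
$$B_We_t=\beta_t-B_W\varepsilon_t,\qquad x_t^\top G=y_t^\top H-\varepsilon_t^\top X_W^\top G.\tag{B.2}$$
Since $(\mathcal S[b_1]-z)G-I=\mathcal S[b_1]G-XX^\top G$, it follows that
$$\begin{aligned}(\mathcal S[b_1]-z)G-I={}&-\sum_tZ_tH_t+\sum_t\mathrm E(x_ty_t^\top)(G-H_t)\\&+\Big(\sum_tx_t\varepsilon_t^\top\Big)X^\top G+\mathcal S[b_1-\hat b_1]G,\end{aligned}\tag{B.3}$$
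where $\varepsilon_t$ is extended by zero. The second and fourth terms have Frobenius norm $O(1)$. Each of the $n$ columns of $\sum_tx_t\varepsilon_t^\top$ has small norm. Hence the third term has mean square Frobenius norm $O(1)$.

The first term has mean zero. Thus $\Pi_2=(\mathcal S[b_1]-z)^{-1}$ satisfies $\Im(\zeta\Pi_2)>0$, $\|\Pi_2\|\lesssim1$ and $\|\Pi_1-\Pi_2\|_F\lesssim1$. By (A.1), the pair $(\Pi_2,b_1)$ solves (3.2) with error $O(n^{-1/2})$. Lemma A.1(c) gives $\|\Pi_2-\Pi\|\lesssim n^{-1/2}$, so $\|\mathrm ED\|_F\lesssim1$. With (A.12), this proves the bound on $\operatorname{tr}PD$.

We can now repeat the argument with $(\Pi,b)$. It shows that $\varepsilon_t$ is small, and (B.3) becomes (B.1). Finally, (B.2) with $2m$ in place of $m$ shows that $B_{ss'}-b_{ss'}$ is small for $|s-s'|\le10m$. ∎

### B.2. Second order expansion

Let $J$ be deterministic with $\|J\|\lesssim1$. Define $A$, of norm $O(1)$, by
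$$\Pi A=(1-\mathcal K(z,z))^{-1}[\Pi J\Pi].$$
With $\mathsf a=\mathcal S^*[\Pi A]$, this says $J=A\Pi^{-1}-\mathcal S[b\mathsf ab]$. Put
$$\gamma_t=\hat b\mathsf ae_t,\qquad v_t=Ax_t-X\gamma_t,\qquad V_t=\mathrm Ev_ty_t^\top,\qquad \varepsilon'_t=X_W^\top Hv_t-\gamma_t.$$
The vectors $v_t$ and $y_t$ depend only on the core, and $\|V_t\|\lesssim n^{-1}$. Also $\gamma_t=\mathrm EX^\top\Pi v_t+O(n^{-10})$. Hence $\|\varepsilon'_t\|$ is small, by the argument used for $\varepsilon_t$.

Since $X_W^\top HAx_t=(I+M)\gamma_t+\varepsilon_t'$, equations (A.10) and (B.2) give the exact identity
$$x_t^\top GAx_t=e_t^\top\gamma_t+\beta_t^\top\varepsilon_t'-\varepsilon_t^\top B_W\varepsilon_t'.\tag{B.4}$$
Define
$$\xi_t=y_t^\top Hv_t-\operatorname{tr}(V_tH),\qquad \rho_t=\sum_{s,s'\in W}B_{ss'}\big\{(\varepsilon_t)_s(\varepsilon'_t)_{s'}-x_{s'}^\top HV_tHx_s\big\}.$$
We have $\beta_t^\top\varepsilon'_t=\xi_t+\operatorname{tr}V_t(H-\Pi)+O(n^{-10})$. By (A.10), the right side of (B.4) therefore equals
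$$e_t^\top\gamma_t+\operatorname{tr}(V_tD)+\xi_t-\rho_t+O(n^{-10}).$$
Sum over $t$. We have $\sum_tV_t=A\mathcal S[\hat b]-\mathcal S[\hat b\mathsf a\hat b]$ and $\operatorname{tr}(b\mathsf a)=\operatorname{tr}(A\mathcal S[b]\Pi)$. Also
$$\operatorname{tr}(A\Pi^{-1}D)=\operatorname{tr}(A\mathcal S[b]G)-\sum_tx_t^\top GAx_t.$$
Combining these identities gives
$$\operatorname{tr}(JD)=\sum_t(\rho_t-\xi_t)+O(n^{-8}).\tag{B.5}$$

Here $\rho_t=O(\mathfrak s^2)$, the variable $\xi_t$ is small, and $\mathrm E(\xi_t\mid\mathcal F^t)=0$. Consequently
$$|\mathrm E\operatorname{tr}JD|\lesssim1,\qquad \mathrm E|\operatorname{tr}JD|^2\lesssim n^{3/4}.\tag{B.6}$$
For the second bound, multiply (B.5) by $\overline{\operatorname{tr}JD}$ and use
$$\mathrm E\big[\overline{\operatorname{tr}JD}\,\xi_t\big]=\mathrm E\big[\overline{\operatorname{tr}J(G-H_t)}\,\xi_t\big]\lesssim n^{-1/2},$$
$$\mathrm E\big[|\operatorname{tr}JD|\,\mathfrak s^2\big]\le\|\operatorname{tr}JD\|_{L^4}\|\mathfrak s\|_{L^{8/3}}^2\lesssim n^{-1/4}.$$

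### B.3. The effect of one window on the statistic

Let $\mu$ be the restriction of $\mu_f$ to $|\Im w|\ge\eta$. By Cauchy's formula, $L^q$ bounds for analytic functions on $\mathcal D$ pass to their derivatives on the support of $\mu$. For $\lambda\in[0,1]$, put
$$L=\int\operatorname{tr}D(w)\,d\mu(w),\qquad \Phi=e^{i\lambda L}.$$

The matrix
$$\mathsf E=I+M-b_W^{-1}=(I+M)(b_W-B_W)b_W^{-1}$$
has small norm, and so does its derivative. Insert $B_W=b_W-b_W\mathsf Eb_W+O(\mathfrak s^2)$ into $\operatorname{tr}(H-G)=\operatorname{tr}(B_W\partial_wM)$. This gives
$$\operatorname{tr}(H-G)(w)=h_t(w)+\partial_w\operatorname{tr}(b_W\mathsf E)+O(\mathfrak s^2),$$
where $h_t=\operatorname{tr}(b_W\partial_wb_W^{-1})$ is deterministic.

The martingale differences of $\operatorname{tr}G$ are therefore small. Together with (B.6), this yields
$$\mathrm E|\operatorname{tr}D|^2\lesssim1.\tag{B.7}$$

Let $\Phi^t=\exp\{i\lambda\int(\operatorname{tr}H_t-h_t-\operatorname{tr}\Pi)\,d\mu\}$. It is $\mathcal F^t$-measurable, and $|\Phi^t|=|\Phi|=1$ by conjugation symmetry. The difference $\Phi-\Phi^t$ is small, and
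$$\Phi=\Phi^t\Big\{1-i\lambda\int\partial_w\operatorname{tr}(b_W\mathsf E)\,d\mu(w)\Big\}+O(\mathfrak s^2).\tag{B.8}$$

### B.4. Products of two resolvents

**Lemma B.2.**

(a) *For deterministic $P$ and $Q$,*
$$\mathrm E\big|n^{-1}\operatorname{tr}P\{GQ\tilde G-(1-\mathcal K)^{-1}[\Pi Q\tilde\Pi]\}\big|\lesssim\theta\|P\|\|Q\|.$$

(b) *For a diffuse tensor $\tau$,*
$$\mathrm E[\Phi\,\tau(G,\tilde G)]=\mathrm E\Phi\,\big\{\tau(\Pi,\tilde\Pi)+\langle\tau,(\Pi\otimes\Pi\otimes\tilde\Pi\otimes\tilde\Pi)\kappa\rangle\big\}+O(\theta).$$

*Proof. Step 1: decoupling.* Let $N$ be a random matrix, and let $N^t$ be $\mathcal F^t$-measurable. Suppose $\|N\|_F,\|N^t\|_F\lesssim\theta$. Then
$$\mathrm E[\Phi\operatorname{tr}(ND)]=-\sum_t\mathrm E\big[\Phi\operatorname{tr}\{(N-N^t)\Pi Z_tH_t\}\big]+O(\theta).\tag{B.9}$$
Indeed, $R$ in (B.1) contributes $O(\theta)$. The variable $\operatorname{tr}(N^t\Pi Z_tH_t)$ is $O(\theta\mathfrak s)$ and is centered given $\mathcal F^t$. We may therefore replace $\Phi$ by $\Phi-\Phi^t$ in its contribution, which is $O(\theta/n)$.

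*Step 2: a common expansion.* Let $\tau$ be a bilinear form with $|\tau(P,Q)|\le\omega(P)\omega(Q)$ for an admissible $\omega$. Enlarge $\omega$ so that it also dominates $\kappa$, and take $\Theta$ from (A.6). Put
$$g_t=\|\Theta GX_{W_t}\|_F+\|\Theta\tilde GX_{W_t}\|_F.$$
Since $\|GX\|\lesssim1$, we have $\sum_tg_t^2\lesssim1$ deterministically.

By Lemma A.2(b), $\|\Theta\Pi x_t\|$ and $\|\Theta Hy_t\|$ are small. Hence $\omega(\Pi Z_tH)$ is small. From $HX_W=GX_W(I+M)$ we get $\|\Theta Hx_s\|\lesssim(1+\mathfrak s)g_t$ for all $s\in W$. The same bounds hold at $w$.

Apply (B.9) with $\operatorname{tr}(NP)=\tau(P,\tilde G)$ and $\operatorname{tr}(N^tP)=\tau(P,\tilde H_t)$. By (A.10),
$$\mathrm E[\Phi\tau(D,\tilde G)]=\sum_t\mathrm E\big[\Phi\,\tau(\Pi Z_tH,\tilde HX_W\tilde B_WX_W^\top\tilde H)\big]+O(\theta).\tag{B.10}$$
Replace $\Phi$ by $\Phi^t$ and $\tilde B_W$ by $\hat b(w)_W$. The total error is
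$$O\Big(\sum_t\mathrm E[\mathfrak s^2g_t]\Big)\lesssim\Big(\sum_t\mathrm E\mathfrak s^4\Big)^{1/2}\lesssim\delta.$$
Now condition on $\mathcal F^t$ and use (A.11). We obtain $O(n)$ local terms. Each consists of two pairings and one cumulant.

*Step 3: proof of (a).* Take $\lambda=0$, $\|P\|,\|Q\|\le1$ and $\tau(P_1,P_2)=n^{-1}\operatorname{tr}(PP_1QP_2)$. This form is dominated by $\omega=n^{-1/2}\|\cdot\|_F$. The pairing that produces two traces is
$$\hat b_{tu}(z)\hat b_{ss'}(w)\,\mathcal S^*[HQ\tilde H]_{us}\;n^{-1}\operatorname{tr}(P\Pi\Sigma_{ts'}\tilde H).$$
The other pairing is $O(n^{-2})$, and so is the cumulant by Lemma A.3. Replacing $H$ by $G$ costs $O(n^{-2})$ per term. With $Y=GQ\tilde G$, we obtain
$$n^{-1}\mathrm E\operatorname{tr}(PY)=n^{-1}\mathrm E\operatorname{tr}\big(P\Pi\{Q+\mathcal S[b\mathcal S^*[Y]\tilde b]\}\tilde G\big)+O(\theta).$$

By (A.12), $\mathrm E\|\mathcal S^*[Y-\mathrm EY]\|_F^2\lesssim1$. By (A.1), we may thus replace $Y$ by $\mathrm EY$ on the right. Lemma B.1 then lets us replace $\tilde G$ by $\tilde\Pi$. Both errors are $O(n^{-1/2})$. Taking the supremum over $P$ gives
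$$\|(1-\mathcal K)[\mathrm EY]-\Pi Q\tilde\Pi\|_{\rm tr}\lesssim n\theta.$$
The operator $(1-\mathcal K)^{-1}=1+(1-\mathcal K)^{-1}\mathcal K$ is $O(1)$ in trace norm, by (A.1) and Lemma A.1(b). Together with (A.12), this proves (a).

*Step 4: proof of (b).* Equation (B.9) with deterministic $N$ gives $\mathrm E[\Phi\tau(\Pi,\tilde D)]=O(\theta)$. It remains to evaluate (B.10).

Both pairings are $O(n^{-2})$ by the first bound in (A.5). A cumulant term is a bounded multiple of
$$\Phi^t\langle\tau,(\Pi\otimes H\otimes\tilde H\otimes\tilde H)\kappa^{tuss'}\rangle=O(n^{-1}).$$
Changing $H$ to $G$ in one slot costs $O(\theta^2/n)$. This follows from the singular value decomposition of $G-H$ and the third bound in (A.5). Changing $\Phi^t$ to $\Phi$ costs $O(n^{-3/2})$ in expectation. Hence
$$\mathrm E[\Phi\tau(D,\tilde G)]=\mathrm E\big[\Phi\langle\tau,(\Pi\otimes G\otimes\tilde G\otimes\tilde G)\kappa\rangle\big]+O(\theta).$$

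We replace the three resolvents by their deterministic equivalents, one at a time. Each difference has the form $\mathrm E[\Phi\operatorname{tr}(ND)]$, at $z$ or at $w$, where $N$ contracts $\tau$ with $\kappa$ over the other three slots. Viewed as a $p\times p^3$ matrix, $\tau$ has operator norm $O(\theta)$. Since $\|\kappa\|_F\lesssim1$, we get $\|N\|_F\lesssim\theta$.

Define $N^t$ by using $H_t$ in place of $G$, and apply (B.9). As above, $\|N-N^t\|_{\rm tr}\lesssim\theta^2$. The deterministic part of $Z_t$ therefore contributes $O(\theta^2/n)$.

For the part $x_ty_t^\top$, expand $N-N^t$ slot by slot using (A.10). This gives $O(1)$ terms, each of order at most
$$\|\tau(u_1,u_2,\cdot,\cdot)\|_F\,\|\kappa(u_3,u_4,\cdot,\cdot)\|_F\lesssim\theta^2\omega(u_1u_2^\top)\,\omega(u_3u_4^\top),$$
for a suitable ordering of the slots. Each $u_i$ is one of $\Pi x_t$, $Hy_t$, $Hx_s$, at $z$ or $w$. Thus $\|u_i\|\lesssim1+\mathfrak s$ and $\|\Theta u_i\|\lesssim\mathfrak s+g_t$. By (A.6) and $g_t\lesssim1$, the last display is $O(\theta^2(\mathfrak s+g_t)^2)$. Its expected sum over $t$ is $O(\theta^2)$. This proves (b). ∎

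### B.5. The equation for the characteristic function

**Lemma B.3.** *For $z\in\mathcal D$,*
$$\mathrm E[\Phi\operatorname{tr}D(z)]=\mathrm E\Phi\,\Big\{\mathfrak m_n'(z)+i\lambda\int\partial_z\partial_w\mathfrak v_n(z,w)\,d\mu(w)\Big\}+O(\theta).$$

*Proof.* Take $J=I$ in (B.5). Differentiating (3.1) shows that $\Pi A=\Pi'$ and $b\mathsf ab=-b'$. Up to truncation errors $O(n^{-10})$ in the coefficient matrices,
$$\sum_tv_ty_t^\top=\sum_{(F,c)}FXcX^\top,\qquad (F,c)\in\{(A,b),(I,b')\}.$$
Write $\kappa^c=\sum c_{st}\tilde b_{uv}\kappa^{stuv}$, so that $\kappa^b=\kappa$ and $\kappa^{b'}=\partial_z\kappa$. Also
$$\sum_{(F,c)}\mathsf L_{\Pi F,\tilde\Pi}\,\mathcal S\mathsf L_{c,\tilde b}\mathcal S^*=\partial_z\mathcal K.\tag{B.11}$$

The two calculations below each produce $O(n)$ local terms. Each term is either a trace $\operatorname{tr}(HJ_1\tilde HJ_2)$ with $\|J_i\|\lesssim n^{-1}$, or a local cumulant contracted with $HF$ and $\tilde H$. Each is $O(n^{-1})$. By Lemma A.3 and $\|G-H\|_{\rm tr}\lesssim1$, replacing $(\Phi^t,H)$ by $(\Phi,G)$ costs $O(\theta/n)$ per term in expectation.

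*The covariance.* By (B.8) and the conditional centering of $\xi_t$,
$$-\sum_t\mathrm E[\Phi\xi_t]=i\lambda\int\partial_w\Xi(w)\,d\mu(w)+O(\delta),$$
where
$$\Xi(w)=\sum_t\sum_{s,s'\in W_t}\tilde b_{ss'}\,\mathrm E\big[\Phi^t\xi_t\,x_s^\top\tilde Hx_{s'}\big].$$
Truncate $\tilde b$, apply (A.11), and make the replacement just described. The two pairings are equal by symmetry of $\tilde b$ and $\tilde G$. Thus
$$\Xi=\sum_{(F,c)}\mathrm E\Big[\Phi\Big\{2\sum_{s,t,u,v}c_{st}\tilde b_{uv}\operatorname{tr}(GF\Sigma_{su}\tilde G\Sigma_{vt})+\kappa^c_{ijkl}(GF)_{ji}\tilde G_{kl}\Big\}\Big]+O(\theta).$$

By Lemma B.2(a), (A.3), (A.4) and (B.11), the first part is, up to $O(\theta)$, the product of $\mathrm E\Phi$ and
$$2\operatorname{Tr}\{(1-\mathcal K)^{-1}\partial_z\mathcal K\}=\partial_z\operatorname{Tr}\{-2\log(1-\mathcal K)\}.$$
By Lemma B.2(b), the second part is, up to $O(\theta)$, the product of $\mathrm E\Phi$ and
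$$\sum_{(F,c)}\kappa^c_{ijkl}\big\{(\Pi F)_{ij}\tilde\Pi_{kl}+\kappa_{i'j'k'l'}(\Pi F)_{ii'}\Pi_{jj'}\tilde\Pi_{kk'}\tilde\Pi_{ll'}\big\}.$$
By (A.8), this is $\partial_z\operatorname{Tr}(\mathcal C+\frac12\mathcal C^2)$. Hence $\Xi=\mathrm E\Phi\,\partial_z\mathfrak v_n+O(\theta)$ on $\mathcal D$. Both sides are analytic in $w$, so the estimate can be differentiated.

*The mean.* In $\mathrm E[\Phi\rho_t]$, replace $\Phi$ by $\Phi^t$ and $B_{ss'}$ by $\hat b_{ss'}$. The error is $O(\mathrm E\mathfrak s^3)=O(\delta/n)$. Next replace $(\varepsilon_t)_s$ and $(\varepsilon_t')_{s'}$ by
$$\alpha_s=x_s^\top Hy_t-\operatorname{tr}(H\,\mathrm Ey_tx_s^\top),\qquad \alpha'_{s'}=x_{s'}^\top Hv_t-\operatorname{tr}(H\,\mathrm Ev_tx_{s'}^\top).$$
By (B.6), each changes by $O(n^{-5/8})$ in $L^2$. The resulting error is $O(n^{-9/8})=O(\delta/n)$.

For $|s-s'|\le m$, we claim that
$$\begin{aligned}\mathrm E[\alpha_s\alpha'_{s'}-x_{s'}^\top HV_tHx_s\mid\mathcal F^t]={}&\operatorname{tr}\{H\,\mathrm E(v_tx_s^\top)H\,\mathrm E(y_tx_{s'}^\top)\}\\&+H_{jk}H_{li}\operatorname{Cum}((v_t)_i,(y_t)_j,x_{ks},x_{ls'}).\end{aligned}$$
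In the near case this is the moment–cumulant formula: the pairing of $x_s$ with $x_{s'}$ cancels the subtracted term. In the far case the right side vanishes. The variable on the left is then $x_{s'}^\top H(v_ty_t^\top-V_t)Hx_s$, which is centered with respect to the independent core.

Summing, with $w=z$ in $\kappa^c$, gives
$$\sum_t\mathrm E[\Phi\rho_t]=\sum_{(F,c)}\mathrm E\Big[\Phi\Big\{\sum_{u,t,s,s'}c_{ut}b_{ss'}\operatorname{tr}(GF\Sigma_{us}G\Sigma_{ts'})+\kappa^c_{ijkl}G_{jk}(GF)_{li}\Big\}\Big]+O(\theta).$$

For the first part, use $\operatorname{tr}(Y\Sigma_{ts'})=\operatorname{tr}(\mathcal P[Y]\Sigma_{s't})$. Lemma B.2(a), (A.3) and (B.11) then give the coefficient $\operatorname{Tr}\{\mathcal P(1-\mathcal K)^{-1}\partial_z\mathcal K\}|_{w=z}$ of $\mathrm E\Phi$. Since $\mathcal P\mathcal K(z,w)\mathcal P=\mathcal K(w,z)$, this equals
$$\frac12\frac d{dz}\operatorname{Tr}\{-\mathcal P\log(1-\mathcal K(z,z))\}.$$

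For the second part, Lemma B.2(b) gives the coefficient
$$\sum_{(F,c)}\kappa^c_{ijkl}\big\{\Pi_{jk}(\Pi F)_{li}+\kappa_{i'j'k'l'}\Pi_{ji'}\Pi_{kj'}\Pi_{lk'}(\Pi F)_{il'}\big\}.$$
In each contraction, this differentiates one factor $\Pi$ and one factor $b$ in the second line of (A.8). At $w=z$ we have $\kappa_{ijkl}=\kappa_{klij}$. By cyclic symmetry, all factors $\Pi$ contribute equally to the derivative, and so do all factors $b$. The expression is therefore
$$\frac d{dz}\Big(\frac12\operatorname{Tr}\mathcal P\mathcal C+\frac14\operatorname{Tr}\mathcal P\mathcal C^2\Big).$$
The two coefficients add up to $\mathfrak m_n'(z)$. ∎

### B.6. Completion of the proof

Let $\phi(\lambda)=\mathrm Ee^{i\lambda L}$. Define the real numbers $M_\eta$ and $V_\eta$ as $\mathcal M_n(f)$ and $\mathcal V_n(f,f)$, with $\mu$ in place of $\mu_f$. Integrating Lemma B.3 gives
$$|\phi'(\lambda)-(iM_\eta-\lambda V_\eta)\phi(\lambda)|\le\epsilon,\qquad \epsilon\lesssim\theta.$$

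If $V_\eta\ge0$, an integrating factor gives $|\phi(1)-e^{iM_\eta-V_\eta/2}|\le\epsilon$. If $V_\eta<0$, it gives $|\phi(1)e^{-iM_\eta+V_\eta/2}-1|\le\epsilon$. In that case $1-e^{V_\eta/2}\le\epsilon$ and $|\phi(1)-e^{iM_\eta}|\le2\epsilon$. Since $|V_\eta|\lesssim1$ by (A.9), in both cases
$$|\phi(1)-e^{iM_\eta-V_\eta^+/2}|+V_\eta^-\lesssim\theta.\tag{B.12}$$

*Removing the cutoff.* Let $k_1$ be an absolute exponent valid in (B.7), in (B.12), in the differentiated form of (A.9), and in the comparison below. It does not depend on $k_0$, because $\mu$ entered the estimates only through its support and total variation. Take $k_0=16(k_1+1)$.

The density of $\mu_f$ is at most $C|\Im z|^{k_0-1}$. Apply (B.7) and (A.9) at each height. Restoring the strip $|\Im z|<\eta$ then changes $L$ in $L^1$, and changes $M_\eta$ and $V_\eta$, by at most $C\Lambda_n^{k_1}\eta$. The total error is at most
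$$C\Lambda_n^{k_1}(\eta^{-k_1}\theta+\eta).$$
The choice $\eta=\theta^{1/(k_1+1)}=\Delta_n^{1/k_0}$ proves the bound for $\ell$-dependent data.

*Removing exact $\ell$-dependence.* Center the sequence $(\check r_t)$. It satisfies Conditions 2.1 and 2.3 after a change of constants. Mark the associated quantities by a check.

In every $L^q$, we have $\|X-\check X\|_F\lesssim n^{-10}$ and $\|X\|_F\lesssim\sqrt n$. Hence
$$\|\mathbf S-\check{\mathbf S}\|+\mathrm E|\operatorname{tr}(G-\check G)|\lesssim n^{-9}.$$
Lemma A.1 therefore applies to both sequences. Its part (c), followed by telescoping, gives
$$\|\Pi-\check\Pi\|+\|b-\check b\|+\sum_k\|\mathcal K^k-\check{\mathcal K}^k\|\lesssim n^{-9}.$$
The tensor $\kappa$ is a signed sum of four expectations of the form $\mathrm E(X_1bX_2^\top)\otimes(X_3\tilde bX_4^\top)$, where each $X_i$ is a copy of $X$. Thus $\|\kappa-\check\kappa\|_F\lesssim n^{-7}$.

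Taking an operator trace costs at most a factor $p^2$. So $\operatorname{tr}D$, in $L^1$, and both kernels change by $O(n^{-5})$. After integration against $\mu_f$, these errors are absorbed in the stated bound. The joint limit follows from the Cramér–Wold device. ∎

## C. Proofs of the remaining results

### C.1. Proof of Corollary 3.2

Taking traces in (3.1) gives $p+z\operatorname{tr}\Pi=n-\operatorname{tr}b$. So $\operatorname{tr}\Omega_1$ and $\operatorname{tr}\Omega_2$ agree away from zero. By (3.3), both $\Pi$ and $b$ are analytic off $\operatorname{supp}\nu_n$, and (3.1) persists there.

For such $z$, the positive definite matrix $Y=\int|x-z|^{-2}\Omega_1(dx)$ satisfies
$$Y=\Pi\Pi^*+\mathcal K(z,\bar z)[Y].$$
For nonreal $z$ this follows by subtracting (3.1) at $z$ and $\bar z$. For real $z$ it follows by continuity. The completely positive map $\mathcal K(z,\bar z)$ therefore has spectral radius less than one. By (A.2), so does $\mathcal K(z,w)$ when both arguments are off the support. Thus $\mathfrak m_n$ and $\mathfrak v_n$ are single valued and analytic there. Stokes' theorem gives the contour formulas.

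Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one near $\mathcal I$. Contour integrals of derivatives vanish, so $\mathcal M_n(\chi)=\mathcal V_n(\chi,\chi)=0$ for large $n$. Theorem 3.1 gives
$$\operatorname{tr}(1-\chi)(S_n)=-L_n(\chi)\to0$$
in probability. The left side dominates the number of eigenvalues outside $\operatorname{supp}\chi$. This proves confinement. For the remaining assertion, apply Theorem 3.1 to $\chi f$. ∎

### C.2. Proof of Proposition 4.1

The conditions hold with $\ell=0$, $K_n=O(1)$ and $\Delta_n\to0$. The support of $F^{c_n,H_n}$ eventually lies in every neighborhood of $\mathcal I$. This proves the first assertion.

For the second, take $\Theta=\Theta_1$ from (A.7) and fix $h>1$. Let $P$ be the spectral projection of $\Theta^2$ on $[0,h/n]$. Then $P^\perp=I-P$ has rank at most $4n/h$, so $\|P^\perp x_1\|^2\le C/h+\mathfrak s$. By (A.7) and Lemma A.2,
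$$\mathrm E(x_1^\top P^\perp x_2)^4\le Cn^{-2}(h^{-1}+\delta).$$
The Hölder argument in Lemma A.3, with $P^\perp$ in one slot, gives
$$\|\bar\kappa-P^{\otimes4}\bar\kappa\|_F\le Cn(h^{-1}+\delta)^{1/8}.\tag{C.1}$$

Let $A=\sum_t\epsilon_tPx_tx_t^\top P$, with independent random signs $\epsilon_t$. Then $\|A\|\le\|S_n\|$. By (A.7), $\mathrm E|u^\top Av|^2\le Ch/n$ for real unit vectors $u,v$.

Condition 2.6 of YZ gives $\|S_n\|\le C$ outside an event of probability smaller than any power of $n^{-1}$. Apply (4.3) to $A\mathbb 1_{\|S_n\|\le C}$, and use polynomial moment bounds on the exceptional event. This yields $\mathrm E\Gamma_n(A,A)=o(n)$. On the other hand,
$$\mathrm E\Gamma_n(A,A)=n^{-1}\big\{\|P^{\otimes4}\bar\kappa\|_F^2+3\Gamma_n(P\Sigma P,P\Sigma P)\big\},$$
and $\Gamma_n(P\Sigma P,P\Sigma P)=O(n)$ by (2.1). Hence $\|P^{\otimes4}\bar\kappa\|_F=o(n)$. Let $n\to\infty$ and then $h\to\infty$ in (C.1). ∎

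### C.3. Proof of Theorem 5.1

Here $T=\varsigma I$ with $\varsigma=\underline m/(1+\underline m)$, and $z=1+c_n-\varsigma^{-1}-c_n\varsigma$. For $f(x)=(x-1-c_n)^2$ and $j\ge1$, a residue at $\varsigma=0$ gives
$$-\frac1{2\pi i}\oint f(z)\,d(\varsigma^j)=2\cdot\mathbb 1_{j=2}.$$
Expanding (4.1)–(4.2) in powers of $\varsigma$ yields
$$\mathcal M_n(f)=c_n+\gamma_n^\times/n,\qquad \mathcal V_n(f,f)=4c_n^2+2\|\bar\kappa\|_F^2/n^2.$$

By (B.7), (3.6) and confinement, $L_n(x)$ and $L_n(x^2)$ are $o_P(n^{1/4})$. Taylor expansion therefore gives
$$nU_n-p=c_n^{-1}L_n(f)+o_P(1).$$
Theorem 3.1 is uniform over bounded sets of test functions. Applied to a cutoff of $f/\mathcal V_n(f,f)^{1/2}$ and its multiples, it gives the normal limit with $\gamma_n^\times$ in place of $\hat\gamma_n^\times$.

For consistency, replace $r_t$ by its centered approximation. This changes $\hat\gamma_n^\times$ by $o(1)$ in $L^1$. It also shows that the terms of $\gamma_n^\times$ with $|s-u|>\ell$ sum to $o(1)$.

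By Condition 2.3 with $q=4$, each summand of the estimator has variance at most $CK_n^4\Delta_n^2n^3$. After the replacement, each is independent of all but $C(1+\ell)^2$ others. The variance of the estimator divided by $p$ is thus at most $C(1+\ell)^3K_n^4\Delta_n^2$, which tends to zero. ∎
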